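# Bounded and Unbounded Self-Motions in Task-Space Cooperative Manipulation: Seven Joints versus Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-space protocols for cooperative manipulation regulate the pose of the object and leave the self-motions of redundant agents to joint damping. This paper studies when that is enough, for rigid agents without joint limits that stay away from kinematic singularities. Firstly, with seven joints, any positive viscous damping keeps the joint velocities bounded along every reference of bounded velocity and acceleration, provided that the velocity is tracked accurately enough. Secondly, for compact self-motion manifolds of any dimension and a periodic reference, we find the critical damping, which is exact in the worst case over dissipative forces of subquadratic growth. Thirdly, we give a kinematic condition on eight-joint agents, met by an omnidirectional mobile manipulator, under which no linear damping suffices for all references. For every mass distribution and damping coefficient there is then a periodic reference along which every well-posed and sufficiently accurate controller has solutions, starting from fast self-motions, whose joint velocities grow exponentially. Finally, we show that a published prescribed performance protocol has such solutions, and that a local damping gain growing with the joint speed restores boundedness for any number of joints.

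## I. Introduction

Teams of robots that carry a common object often consist of seven-joint arms or of arms on mobile bases. Such agents are redundant: they can move while the object stays still. These *self-motions* [1] are invisible in the tracking error, but their centrifugal forces load the grasps and the actuators. A tracking guarantee is therefore incomplete unless the self-motions remain bounded.

Verginis, Mastellaro and Dimarogonas [2] use Prescribed Performance Control (PPC) [3] to track an object trajectory without dynamic models, communication or force/torque sensors. Their model admits redundant agents, and their Theorem 3 asserts that all closed-loop signals are bounded. Its proof, however, recovers the joint velocities from the object velocity through a pseudo-inverse, which discards the self-motion.

The underlying question goes back to operational space control [4], where a task-space wrench is supplemented by damping in the null space of the Jacobian. For regulation, damping removes energy and convergence can be proved [5]. During tracking, the motion of the object supplies energy. Large joint velocities were observed under torque-minimizing schemes in [6], and divergence of such schemes at singular configurations was analyzed in [7]. The null-space behavior of the common task-space controllers is assessed empirically in [8]. Stability proofs for tracking are available when the self-motion is controlled through a dynamic model [9], [10]. To the best of our knowledge, it has not been determined whether damping alone suffices away from singularities.

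A related phenomenon in Hamiltonian dynamics is Fermi acceleration. Following work of Mather and of Bolotin and Treschev [11], Gelfreich and Turaev [12] showed that a slowly driven system gains energy by switching between two hyperbolic periodic orbits joined by heteroclinic orbits. For geodesic flows with a time-dependent metric, the gain is exponential. Clarke [13] obtains unbounded speed on surfaces with a suitably designed fluctuation.

Our instability proof uses the switching mechanism of [12], but those results do not apply to a controlled robot. The metric of a robot cannot be perturbed at will, friction destroys the Hamiltonian structure, and the tracking error depends on the self-motion with no bound on its derivatives.

### A. Contribution and Outline

All results concern rigid agents without joint limits, operating away from singularities.

1. For seven joints, any positive damping bounds the self-motion under accurate velocity tracking, however fast the reference is (Theorem 1).
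2. For compact self-motion manifolds and a periodic reference, we give a formula for the critical damping. It is sharp over a class of dissipative forces (Theorem 2).
3. For eight-joint agents whose kinematics have what we call a *pinch*, linear damping fails along some periodic reference. This holds for every mass distribution and every well-posed, sufficiently accurate controller (Theorem 3).
4. The boundedness claim of [2] holds for damped seven-joint agents with narrow final funnels, and for all agents once superlinear damping is added (Theorem 4). For a team of mobile manipulators, superlinear damping is also necessary within this family of protocols (Corollary 1).

Section II collects background and Section III formulates the problem. Section IV contains the main results, Section V treats the mobile manipulator, and Section VI concludes.

## II. Notation and Preliminaries

### A. Notation

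The Euclidean norm is $|\cdot|$. An inertia matrix $M(q)$ defines the Riemannian metric $\langle a,a'\rangle=a^\top M(q)a'$, with Levi-Civita connection $\nabla$. The flow of a vector field $X$ is $e^{\sigma X}$, and $X\chi$ is the derivative of a function $\chi$ along $X$. Positive constants $c,C$ may change from line to line.

### B. Dynamical Systems

**Proposition 1** (see [14]). *Let $B$ be continuous on a compact manifold carrying a flow $e^{\sigma X}$. As $\ell\to\infty$, the quantity $\max_\zeta \ell^{-1}\int_0^\ell B(e^{\sigma X}\zeta)\,d\sigma$ converges to its infimum over $\ell>0$. The limit is the largest mean of $B$ over invariant probability measures, and it is the asymptotic mean of $B$ along some orbit.*

**Proposition 2** (see [15, Ch. 8]). *Let $X$ preserve a smooth volume on a compact connected manifold, and let $X,V_1,\dots,V_m$ be bracket generating. For every $\delta>0$, any point can be steered to any other by $\zeta'=X+\sum_j w_jV_j$ with piecewise constant controls $|w_j|\le\delta$.*

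**Proposition 3** (Morse [16]). *On a closed orientable Riemannian surface of genus at least two, let $\gamma$ be a simple noncontractible closed geodesic that is the unique shortest loop in its free homotopy class. Take two lifts of $\gamma$ to the universal cover with no common endpoint at infinity. Then some globally minimizing geodesic is backward asymptotic to the first and forward asymptotic to the second.*

**Proposition 4** (Moser [17]). *Near a hyperbolic fixed point with positive multipliers, an analytic area-preserving planar map has, in suitable analytic coordinates, the form $(y_1,y_2)\mapsto(\mu(I)y_1,\,y_2/\mu(I))$, where $I=y_1y_2$ and $\mu(0)>1$.*

We also use two standard facts [18]. A hyperbolic closed orbit persists under $C^1$-small perturbations and remains the only complete orbit in a fixed neighborhood. If it has a transverse homoclinic orbit, then infinitely many hyperbolic closed orbits are joined to it by transverse heteroclinic orbits in both directions (Birkhoff–Smale).

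## III. Problem Formulation

### A. Robotic Agents and Object

As in [2], $N$ fully actuated agents rigidly grasp an object with pose $x\in SE(3)$ and generalized velocity $v\in\mathbb R^6$. Agent $i$ has $n_i\ge6$ revolute or prismatic coordinates $q_i$, including those of its base. The grasp imposes $x=h_i(q_i)$ and $v=J_i(q_i)\dot q_i$. With all wrenches referred to the object frame,

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=J_i^\top(u_i-\lambda_i)+f_i,\tag{1}$$

$$M_O(x)\dot v+d_O(x,v,t)=\textstyle\sum_i\lambda_i .\tag{2}$$

Here $M_i,M_O$ are smooth and positive definite, $C_i$ is the Coriolis matrix, $u_i$ is the control wrench and $\lambda_i$ is the grasp wrench. The *residual force* $f_i$ collects gravity, friction, disturbances and any further joint torque. The term $d_O$ is locally Lipschitz in $(x,v)$, continuous in $t$, and bounded when $(x,v)$ is bounded.

A configuration is *regular* if $J_i$ has rank six. Eliminating $\lambda_i$ at regular configurations gives

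$$\widetilde M\dot v=\textstyle\sum_iu_i+\widetilde d,\qquad \widetilde M=M_O+\sum_i(J_iM_i^{-1}J_i^\top)^{-1},\tag{3}$$

where $\widetilde d$ is bounded on compact sets of regular configurations whenever all $\dot q_i$ and $f_i$ are bounded.

**Assumption 1** (Kinematic singularities). Each $q_i(t)$ stays in a compact set $K_i$ of regular configurations.

In the instability results, this property is proved for the solutions in question.

### B. Self-Motion Dynamics

Fix an agent with $n\ge7$ and drop its index. Let $\bar J=M^{-1}J^\top(JM^{-1}J^\top)^{-1}$. Then $P=I-\bar JJ$ is the $M$-orthogonal projection onto $\ker J$. Put

$$\nu=P\dot q=\dot q-\bar Jv,\qquad s=\langle\nu,\nu\rangle^{1/2},\qquad \xi=\nu/s,\qquad \zeta=(q,\xi).$$

Under Assumption 1 and for bounded $v$, the joint velocity is bounded exactly when the *self-motion speed* $s$ is.

A *self-motion manifold* $\mathcal S_x$ is a connected component of the regular part of $h^{-1}(x)$, with the metric induced by $M$. Let $\Sigma_x$ be its unit tangent bundle and $X$ its geodesic vector field. Define $b(\zeta)\in\mathbb R^6$ by

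$$b(\zeta)\cdot v=-\langle\xi,\nabla_\xi(\bar Jv)\rangle\qquad\text{for constant }v\in\mathbb R^6 .$$

The flow of $\bar Jv$ maps level sets of $h$ to level sets of $h$. It changes the length $L$ of a closed curve in $\mathcal S_x$, parametrized by arc length $\sigma$, at the rate

$$\dot L=-\oint b\cdot v\,d\sigma .\tag{4}$$

**Lemma 1.** *Let Assumption 1 hold and let $v$ be bounded. Then*

$$\dot s=s\,b(\zeta)\cdot v+\xi^\top f+O(1)\qquad(s>0),\tag{5}$$

$$\dot\zeta=sX(\zeta)+O(1+|f|/s)\qquad(s\ge1).\tag{6}$$

*The constants depend only on the agent, $K$ and $\sup|v|$. In particular, they do not depend on $\dot v$, $u$ or $\lambda$.*

*Proof.* Equation (1) reads $\nabla_t\dot q=M^{-1}(J^\top(u-\lambda)+f)$, and $PM^{-1}J^\top=0$. Hence

$$\nabla_t\nu=(\nabla_{\dot q}P)\dot q+PM^{-1}f.\tag{7}$$

Let $Y=\bar Jv$ with $v$ frozen. Differentiating $P^2=P$ and $PY=0$ gives $P(\nabla P)P=0$ and $(\nabla P)Y=-P\nabla Y$. Therefore $s\dot s=-\langle\nu,\nabla_{\nu+Y}Y\rangle+\nu^\top f$, which is (5).

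Next, $\dot q=s\xi+O(1)$, and (5), (7) give $\nabla_t\xi=s(\nabla_\xi P)\xi+O(1+|f|/s)$. The vector $(\nabla_\xi P)\xi$ is the second fundamental form of $\mathcal S_x$ at $(\xi,\xi)$. Thus the leading terms are $sX$. ∎

Along a motion we use the *fast time* $\sigma$, defined by $d\sigma=s\,dt$.

**Definition 1.** The residual force is *$k$-damped* along a motion if

$$\nu^\top f\le-ks^2+cs,\qquad |f|\le\omega(s),\tag{8}$$

for a constant $c$ and a nondecreasing function $\omega$ with $\omega(s)/s^2\to0$ as $s\to\infty$.

Under Assumption 1 and for bounded $v$, a bounded force plus viscous friction $-D\dot q$ with bounded $D\succeq kM$ is $k$-damped. Projecting the damping torque by $I-J^\top J^{+\top}$, for any generalized inverse $J^+$, does not change $\nu^\top f$.

A motion *$\varepsilon$-tracks* a reference $x_d$ with velocity $v_d$ if $\operatorname{dist}(x,x_d)\le\varepsilon$ and $|v-v_d|\le\varepsilon$.

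**Problem 1.** Determine how much damping guarantees bounded joint velocities under accurate tracking, and design a decentralized model-free protocol that provides it.

## IV. Main Results

### A. Agents with Seven Joints

Here $\mathcal S_x$ is a curve. If it is a circle of length $L$, then $sL$ is a classical adiabatic invariant [19], which prevents gains of speed from accumulating.

**Theorem 1.** *Let $n=7$ and let $K$ be a compact set of regular configurations. There is $C_K>0$ with the following property. Let $k>0$ and let $v_d,\dot v_d$ be bounded. Every motion in $K$ with a $k$-damped residual force and $|v-v_d|\le k/(2C_K)$ for $t\ge t_0$ satisfies*

$$s(t)\le C\max\{1,\;s(t_0)e^{-k(t-t_0)/4}\},\qquad t\ge t_0 .$$

*The constant $C$ depends only on the agent, $K$, the data in (8) and the bounds on $v_d,\dot v_d$.*

*Proof.* **Part A: fast self-motions lie on circles.** Let $G$ be the set of regular configurations whose self-motion curve is a circle. By Ehresmann's theorem, $G$ is open and locally a circle bundle, so the length $L(q)$ is smooth on $G$.

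Let $K_0$ be the set of points whose whole self-motion curve lies in $K$. Self-motion curves are closed subsets of the regular set, so $K_0$ is a compact subset of $G$. Choose a compact neighborhood $K_1\subset G$ of $K_0$.

We claim that $q(t)\in K_1$ whenever $s(t)$ is large enough. Otherwise there are motions obeying the same bounds, and times, with $s_j\to\infty$, $q_j\notin K_1$ and $\zeta_j\to\zeta$. By (5), (6) and (8),

$$d\log s/d\sigma=o(1),\qquad d\zeta/d\sigma=X+o(1)\qquad(s\to\infty).$$

On bounded intervals of fast time, these motions converge to the forward orbit of $\zeta$. That orbit therefore stays over $K$. Its curve must be a circle, so $q_j$ tends to a point of $K_0$, a contradiction.

**Part B: decay.** By (4), the function $b+\bar J^\top\partial_q\log L$ has mean zero on each circle. It thus equals $X\chi$, where $\chi$ is its smooth primitive of mean zero. Let $C_K>0$ bound $|X\chi|$ over $K_1$, and put

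$$W=\log s+\log L(q)-\chi(\zeta)\cdot v_d/s .$$

By (5), (6) and (8), the derivative of $\chi\cdot v_d/s$ is $X\chi\cdot v_d+o(1)$. Hence

$$\dot W\le X\chi\cdot(v-v_d)-k+o(1)\le-k/4$$

whenever $s\ge R$, for some $R$. In that region $W-\log s$ is bounded. Integrating over each interval on which $s>R$ proves the estimate. ∎

### B. The Critical Damping

Let $U$ be an open set of regular configurations such that $h:U\to h(U)$ is proper with connected fibers $\mathcal S_x$. Let $x_d$ be a $T$-periodic $C^2$ reference in $h(U)$. Define

$$\Lambda_\ell(x,v)=\max_{\zeta\in\Sigma_x}\frac1\ell\int_0^\ell b(e^{\sigma X}\zeta)\cdot v\,d\sigma,\qquad \Lambda=\inf_{\ell>0}\Lambda_\ell,$$

$$k^*=\frac1T\int_0^T\Lambda(x_d(t),v_d(t))\,dt.\tag{9}$$

In view of (4), $\Lambda$ is the largest relative rate at which the motion of the object shortens long geodesics of $\mathcal S_x$. Each $\Lambda_\ell$ is continuous, so $\Lambda$ is upper semicontinuous. Traversing the reference $\Omega$ times faster multiplies $k^*$ by $\Omega$.

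**Theorem 2.** *In this setting, $k^*\ge0$, with equality if $n=7$. Moreover:*

*(i) If $k>k^*$, there is $\varepsilon>0$ such that $s$ is bounded along every motion in $U$ that has a $k$-damped residual force and eventually $\varepsilon$-tracks $x_d$.*

*(ii) Let $0\le k<k^*$. From every initial state in $U$ with $(x,v)=(x_d(0),v_d(0))$ and $s$ large enough, there is an exactly tracking motion with a $k$-damped residual force and $\liminf_{t\to\infty}t^{-1}\log s(t)\ge k^*-k$.*

*Proof.* The mean of $b\cdot v_d$ over a unit sphere is $-(n-6)^{-1}$ times the divergence of $\bar Jv_d$ along $\mathcal S_{x_d}$. Its Liouville mean is therefore

$$-\frac1{n-6}\,\frac{d}{dt}\log\operatorname{vol}\mathcal S_{x_d(t)},$$

which integrates to zero over a period. Proposition 1 gives $k^*\ge0$. For $n=7$ every orbit has this mean, so $k^*=0$.

**(i)** By dominated convergence, there are $\ell,\eta>0$ such that $\Lambda_\ell(x_d,v_d)$ has time average below $k-3\eta$. Set

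$$\chi(\zeta)=\int_0^\ell\Big(1-\frac\sigma\ell\Big)b(e^{\sigma X}\zeta)\,d\sigma,\qquad W=\log s+\frac{\chi\cdot v_d}{s}.$$

Integration by parts gives $b+X\chi=\ell^{-1}\int_0^\ell b\circ e^{\sigma X}d\sigma$. Thus, for small $\varepsilon$ and large $s$,

$$\dot W\le\Lambda_\ell(x,v_d)+b\cdot(v-v_d)-k+o(1)\le\Lambda_\ell(x_d,v_d)-k+2\eta .$$

The right side is periodic with negative average, and $W-\log s$ is bounded for large $s$. Hence $s$ is bounded.

**(ii)** Here $n\ge8$. Choose the wrench so that tracking is exact, and take $f=-kM\nu+s^2Mw$ with $w\in\ker J$ orthogonal to $\xi$. Then $\nu^\top f=-ks^2$. By (5) and (7),

$$\frac{d\zeta}{d\sigma}=X+(0,w)+O(1/s),\qquad \frac{d\log s}{dt}=b\cdot v_d-k+O(1/s).\tag{10}$$

The fields $(0,w)$ span the tangent spaces of the unit spheres. Their brackets with $X$ supply the directions of $\mathcal S_x$ orthogonal to $\xi$, and $X$ supplies the remaining direction. Since $\Sigma_x$ is compact and connected, Proposition 2 applies.

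Write $\Lambda(t)=\Lambda(x_d(t),v_d(t))$. Fix $\delta>0$, a time $t_0$ and $\zeta_0\in\Sigma_{x_d(t_0)}$, and freeze the pose. Steer $\zeta_0$ with $|w|\le\delta$ to an orbit on which $b\cdot v_d(t_0)$ has asymptotic mean $\Lambda(t_0)$. Follow that orbit until the fast time is at least one and the mean over the whole maneuver exceeds $\Lambda(t_0)-\delta/2$.

Now apply the same controls in (10), from any $(t,\zeta)$ near $(t_0,\zeta_0)$ and with $s$ large. The maneuver lasts a time $O(1/s)$, during which $s$ changes by a factor less than two. By continuous dependence and upper semicontinuity of $\Lambda$, it increases $\log s$ by at least $\int(\Lambda(t)-k-\delta)\,dt$. Finitely many such neighborhoods cover all pairs $(t\bmod T,\zeta)$. So a *$\delta$-maneuver* is available whenever $s\ge R(\delta)$, for some $R(\delta)$.

Let $\delta_m=(k^*-k)/(2m)$, and take $R(\delta_m)$ increasing to infinity. Along any concatenation of $\delta_m$-maneuvers,

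$$s(t')\ge c\,s(t)e^{\delta_1(t'-t)}\qquad(t'\ge t),$$

with $c\in(0,1)$ independent of the concatenation. Start with $s\ge R(\delta_1)/c$. At each step use the largest $m$ for which $s$ has already reached $R(\delta_m)/c$. The required maneuver is then always available.

The maneuvers do not accumulate in finite time, since $s$ grows at most exponentially. Moreover $m\to\infty$, so $|f|=o(s^2)$ and the growth rate is at least $k^*-k$. ∎

### C. Agents with Eight Joints

Theorem 2(ii) uses a workless force to steer the self-motion. We now show that instability also occurs without such a force, under ordinary friction and inexact tracking.

**Definition 2.** An agent with $n=8$ has a *pinch* if there are an embedded arc of poses $x(z)$, $|z|<z_0$, and a relatively open part $V$ of its preimage, along which $h$ is transverse to the arc, such that:

1. The function $z:V\to(-z_0,z_0)$ is proper. It has exactly one critical point, near which $z=w_1^2+w_2^2-w_3^2$ in suitable coordinates.
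2. For small $z>0$, the level surface $\mathcal S_z\subset V$ is connected and has genus at least two, and the circle $w_3=0$ is not contractible in it.

The definition involves only the kinematics. The surfaces $\mathcal S_z$ with $z>0$ are regular and orientable. Note that $h$ is real-analytic, and so is the inertia matrix of any rigid mass distribution.

**Lemma 2.** *Let the agent have a pinch and a real-analytic inertia matrix. For every small $z_1>0$, the geodesic flow of $\mathcal S_{z_1}$ has hyperbolic closed orbits $\gamma_0,\gamma_1$, joined by transverse heteroclinic orbits in both directions, whose lengths $L_i(z)$ satisfy*

$$\beta_0<\beta_1,\qquad\text{where }\beta_i=(\log L_i)'(z_1).$$

The proof is given in Appendix A.

**Theorem 3.** *Let an agent have a pinch and any real-analytic inertia matrix. There are a smooth $2\pi$-periodic trajectory $x_*$ in $\{x(z):z>0\}$ that starts at rest, a compact set $K$ of regular configurations, and $\varepsilon,\alpha>0$ with the following property.*

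*Let $\Omega>0$, $c_0\ge0$ and $x_d(t)=x_*(\Omega t)$. Consider any closed loop, and its solutions from all initial states of this agent in $V$ with $x(0)=x_d(0)$ and $v(0)=0$, the other initial data being fixed. Suppose that:*

*(a) these solutions exist on $[0,\infty)$, and $(q,\dot q)$ is continuous in time and initial state;*

*(b) they satisfy $\operatorname{dist}(x,x_d)\le\varepsilon$ and $|v-v_d|\le\varepsilon\Omega$;*

*(c) they satisfy $|f|\le c_0+\varepsilon\Omega|\dot q|$.*

*Then all of them stay in $K$, and for every large enough $s_0$ one of them satisfies*

$$s(0)=s_0,\qquad s(t)\ge\tfrac12s_0e^{\alpha\Omega t}\quad\text{for all }t\ge0 .$$

Every residual force of linear growth satisfies (c) once $\Omega$ is large. A bounded one satisfies it for every $\Omega$.

*Proof.* After rescaling time and changing $c_0$, we may take $\Omega=1$. Fix $z_1,\gamma_0,\gamma_1$ from Lemma 2, and read their indices modulo two. An orbit with negative multipliers is regarded as traversed twice, and its neighborhood is replaced by the double cover. Let

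$$x_*(t)=x(z_d(t)),\qquad z_d(t)=z_1-a\cos t,$$

with $a>0$ small.

By Ehresmann's theorem, we identify the bundles $\Sigma_x$, for $x$ in a compact neighborhood of $x(z_1)$, with the unit tangent bundle of $\mathcal S_{z_1}$. Let $K$ be the corresponding set of configurations. For small $a$ and $\varepsilon$, condition (b) keeps all solutions in $K$.

Let $X_z$ be the geodesic field at the pose $x(z)$, and let $\hat v$ be the velocity of the arc per unit of $z$. For $s\ge R\ge1$, Lemma 1 gives

$$\frac{d\zeta}{d\sigma}=X_{z_d}(\zeta)+O(\varepsilon'),\qquad \frac{d\log s}{dt}=\dot z_d\,b\cdot\hat v+O(\varepsilon'),\tag{11}$$

where $\varepsilon'=\varepsilon+(1+c_0)/R$ and $b\cdot\hat v$ is evaluated at $x(z_d)$. Only the size of the error terms will be used.

The constants are fixed in the order $r,\delta,a,\eta,\ell,\varepsilon,R,s_0$. Only the last two depend on $c_0$.

**Part A: tubes and transitions.** Near $\gamma_i$, choose Floquet coordinates $(\varphi,y_+,y_-)$ in which $\varphi$ counts revolutions and the local invariant manifolds are $y_\pm=0$. Then $X_{z_1}$ reads

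$$\varphi'=1/L_i(z_1)+O(|y|),\qquad y_\pm'=\pm(\mu_i+O(|y|))\,y_\pm,\qquad\mu_i>0 .$$

Let $\mathcal T_i=\{|y_\pm|\le r\}$. We take $r$ so small that, for $z$ near $z_1$, the continuation of $\gamma_i$ is the only complete orbit of $X_z$ in $\{|y_\pm|\le2r\}$.

Since the heteroclinic orbits are transverse, there are short intervals $I_i\subset(-r,r)$ and numbers $\ell_i,r'>0$ as follows. The flow of $X_{z_1}$ for the time $\ell_i$ carries the segment $\{\varphi=0,\ y_+\in I_i,\ y_-=0\}$ into the interior of $\mathcal T_{i+1}$, with $|\varphi|<1/2$. One end arrives with $y_+>r'$ and the other with $y_+<-r'$.

Call a curve with $|d\zeta/d\sigma-X_{z_1}|\le\delta$ a *$\delta$-orbit*. For small $r$ and then small $\delta$, every $\delta$-orbit has two properties.

* **(T1)** In $\mathcal T_i$, $\varphi$ strictly increases. The coordinate $|y_+|$ grows exponentially and $|y_-|$ decays exponentially while they exceed $C\delta$, where $C\delta<r'$. In particular, an exit can occur only through $|y_+|=r$, and it is transverse.
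* **(T2)** The transition just described remains valid from any point with $\varphi\in\mathbb Z$, $y_+\in I_i$ and $|y_-|\le C\delta$.

We take $a$ and $\varepsilon'$ so small that solutions are $\delta$-orbits while $s\ge R$.

**Part B: a stable schedule.** Put $\mathcal L_j(t)=L_j(z_d(t))$ and $g_j=\mathcal L_{j+1}/\mathcal L_j$. Define $t_0^*=0$, $t_j^*=j\pi-\pi/4$ for $j\ge1$, and

$$A_0^*=s_0\mathcal L_0(0),\qquad A_{j+1}^*=g_j(t_{j+1}^*)A_j^*,\qquad Z_j=\Big\lceil A_j^*\int_{t_j^*}^{t_{j+1}^*}\mathcal L_j^{-2}dt\Big\rceil .$$

Then $A_{j+2}^*=\Gamma A_j^*$, where

$$\Gamma=\frac{(L_1/L_0)(z_1+a/\sqrt2)}{(L_1/L_0)(z_1-a/\sqrt2)}=1+\sqrt2(\beta_1-\beta_0)a+O(a^2)>1 .$$

Set $\alpha=(\log\Gamma)/(2\pi)$. The *schedule* consists of blocks $j=0,1,\dots$. In block $j$, the solution remains in $\mathcal T_j$ until $\varphi=Z_j$ and then makes the transition (T2).

Let $t_j$ be the starting time of block $j$, and put

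$$\Delta_j=t_j-t_j^*,\qquad p_j=\log\big(s(t_j)\mathcal L_j(t_j)/A_j^*\big).$$

We shall compare these quantities with the recursion

$$\int_{t_j}^{t_{j+1}}\mathcal L_j^{-2}dt=e^{-p_j}\int_{t_j^*}^{t_{j+1}^*}\mathcal L_j^{-2}dt,\qquad p_{j+1}=p_j+\log\frac{g_j(t_{j+1})}{g_j(t_{j+1}^*)} .\tag{12}$$

It fixes $(\Delta,p)=(0,0)$ and has period two for $j\ge1$. Its linearization for $j\ge1$ is

$$\Delta_{j+1}=m_j\Delta_j-d_jp_j,\qquad p_{j+1}=p_j+e_j\Delta_{j+1},$$

with

$$m_j=\frac{\mathcal L_j(t_{j+1}^*)^2}{\mathcal L_j(t_j^*)^2},\qquad d_j=\pi+O(a),\qquad e_j=\frac{(\beta_1-\beta_0)a}{\sqrt2}+O(a^2).$$

The product of two consecutive matrices has determinant $m_1m_2=\Gamma^{-2}<1$ and trace

$$1+\Gamma^{-2}-2\sqrt2\,\pi(\beta_1-\beta_0)a+O(a^2).$$

For small $a$, the trace lies in $(0,1+\Gamma^{-2})$, so both eigenvalues are inside the unit circle. The origin is thus exponentially stable. Consequently, a sequence that starts at the origin and satisfies (12) up to sufficiently small errors obeys

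$$|\Delta_j|,\ |p_j|\le1/10\qquad\text{for all }j.\tag{13}$$

**Part C: a solution accelerates while it follows the schedule.** Given $\eta>0$, there is $\ell$ with the following property for all $|z-z_1|\le a$. On every orbit segment of $X_z$ of length $\ell$ in the tube $\{|y_\pm|\le2r\}$ around $\gamma_i$, the means of $b\cdot\hat v$ and $\varphi'$ are within $\eta$ of $-(\log L_i)'(z)$ and $1/L_i(z)$, respectively.

Indeed, any limit of the occupation measures of longer and longer segments is invariant, and so is carried by the continuation of $\gamma_i$. On that orbit the means have the stated values, by (4) and the stationarity of length at a closed geodesic.

Consider an interval $[t',t'']$ of length at most $2\pi$, during which a solution stays in $\mathcal T_j$ with $s\ge R$. Cut it into pieces of fast length $\ell$ and one shorter remainder. On each piece, $\log s$, $z_d$ and $\dot z_d$ vary by $O(\ell/R)$. By (11) and Gronwall's inequality, the piece is as close as we wish to an orbit of a frozen field $X_z$, once $\varepsilon'$ is small. Summing over the pieces gives

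$$\Big[\log(s\mathcal L_j)\Big]_{t'}^{t''}=O(\eta),\qquad \Big[\varphi\Big]_{t'}^{t''}=(1+O(\eta))\int_{t'}^{t''}\frac{s}{\mathcal L_j}\,dt+O(\ell).\tag{14}$$

A transition changes $t$ and $\log s$ by $O(1/R)$. Choose $s_0>2R$ so large that $Z_j\ge\ell/\eta$ for all $j$.

Suppose that (13) holds at the start of block $j$. By (14), a solution that remains in $\mathcal T_j$ reaches $\varphi=Z_j$ in a time less than $2\pi$. Moreover, (12) holds up to errors $O(\eta)$. For small $\eta$, Part B propagates (13) by induction.

Throughout block $j$ we have $A_j^*/\mathcal L_j(t)=(1+O(a))s_0e^{\alpha t}$. Together with (13) and (14), this yields

$$s(t)\ge\tfrac12s_0e^{\alpha t}>R .\tag{15}$$

In particular, the condition $s\ge R$ cannot be the first to fail. So (15) holds as long as the solution follows the schedule, also within an unfinished block.

**Part D: some solution follows the schedule forever.** Let $E_0$ be the segment of initial states with $s=s_0$, $\varphi=y_-=0$ and $|y_+|\le r'$. Suppose that $E_j\subset E_0$ is a closed interval whose solutions follow the schedule to the start of block $j$. Suppose also that its two ends arrive there with $y_+\ge r'$ and $y_+\le-r'$.

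Stop each of these solutions when $|y_+|=r$ or $\varphi=Z_j$, whichever happens first, and let $Y$ be the final value of $y_+$. By (a), (T1) and (15), $Y$ is continuous on $E_j$. For large $s_0$, all $Z_j$ are so large that $Y=\pm r$ at the two ends, and that $|y_-|\le C\delta$ at the end of any completed block.

There is therefore a closed subinterval $E_{j+1}$ that $Y$ maps onto $I_j$, with ends going to ends. By (T2), it satisfies the induction hypothesis for $j+1$. The nested intervals $E_j$ have a common point, whose solution satisfies (15) for all $t$. ∎

**Remark 1 (Phase stability).** The schedule is fixed in advance, because the tracking error may perturb the timing in an unknown way. A solution that arrives late at a switch gains more speed and catches up. This is the principle of phase stability in the synchrotron [20].

**Remark 2 (Operational space control).** A model-based task-space controller started with zero tracking error satisfies (b) exactly. Theorems 1 and 3 thus apply to the scheme of [4] with linear null-space damping. Taking $f=-kM\nu$ with small $k>0$ and comparing with Theorem 2(i) also shows that $k^*>0$ for $x_*$.

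### D. Prescribed Performance Control with Self-Motion Damping

We now represent the pose by position and Euler angles, so that $\dot x=J_O(x)v$. The reference and its first two derivatives are bounded. Let $\rho_p,\rho_v$ be performance functions that decay exponentially to positive limits $\rho_{p,\infty},\rho_{v,\infty}$. With

$$\Phi(y)=\frac{2}{1-y^2}\ln\frac{1+y}{1-y}$$

applied componentwise and gains $g_p,g_v>0$, the PPC law of [2] is

$$v_r=-\frac{g_p}{\rho_p}J_O^{-1}\Phi\Big(\frac{x-x_d}{\rho_p}\Big),\qquad u=-\frac{g_v}{\rho_v}\Phi\Big(\frac{v-v_r}{\rho_v}\Big),\qquad u_i=G_i(x)u .\tag{16}$$

The smooth load distribution satisfies $\sum_iG_i=I$. We assume that the initial errors lie inside the funnels $|x-x_d|_\infty<\rho_p$ and $|v-v_r|_\infty<\rho_v$, and that the pose funnel lies in a compact part of the Euler chart.

Each agent adds a local damping torque, so that

$$f_i=f_i^0(q_i,\dot q_i,t)-\kappa_i(|\dot q_i|)\,\dot q_i .\tag{17}$$

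The gain $\kappa_i\ge0$ is nondecreasing and locally Lipschitz. The unknown force $f_i^0$ is locally Lipschitz in the state and continuous in $t$. On compact sets of configurations, both $|f_i^0|$ and $\dot q_i^\top f_i^0$ are at most $c(1+|\dot q_i|)$. This covers gravity, viscous friction and bounded disturbances.

**Theorem 4.** *Under Assumption 1 and the conditions above, the solution of (1), (2), (16), (17) exists for all time and stays inside both funnels. All joint velocities, control inputs and grasp wrenches are bounded if each agent satisfies one of the following:*

*(i) $n_i=6$;*

*(ii) $n_i=7$, $\kappa_i(0)>0$, and $\rho_{p,\infty},\rho_{v,\infty}$ are small enough, depending on the agent, $K_i$, the gains and the reference;*

*(iii) $\kappa_i$ is unbounded.*

*Proof.* **Part A: existence.** Consider the maximal solution inside the funnels, and put $y=(x-x_d)/\rho_p$ and $e_v=v-v_r$. Then

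$$\rho_p\dot y=-(g_p/\rho_p)\Phi(y)+J_Oe_v-\dot x_d-\dot\rho_py .$$

The last three terms are bounded, so $y$ stays in a compact subset of $(-1,1)^6$. Hence $v_r$, $v$ and $\dot v_r$ are bounded.

For a redundant agent, $\xi^\top\dot q=s|\xi|^2+O(1)\ge cs$ when $s$ is large. Thus (5) gives

$$\dot s\le Cs-c\,\kappa(|\dot q|)\,s\qquad\text{for large }s.\tag{18}$$

So all joint velocities are bounded on bounded time intervals.

Let $y_v=e_v/\rho_v$ and $W=\sum_{m=1}^6\int_0^{y_{v,m}}\Phi$. On any interval where the joint velocities are bounded, (3) gives

$$\dot W\le-c|\Phi(y_v)|^2+C|\Phi(y_v)| .$$

As in [2], $y_v$ then stays in a compact subset of $(-1,1)^6$. This proves global existence. It also shows that $u$, and hence $\dot v$ and each $\lambda_i$, is bounded if all joint velocities are.

**Part B: velocity accuracy.** Put $d=J_Ov_r-\dot x_d$ and $H_m=g_p\Phi'(y_m)/\rho_p^2$. Differentiation gives

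$$\dot d_m=-H_m\big(d_m+(J_Oe_v)_m-\dot\rho_py_m\big)+\frac{g_p\dot\rho_p}{\rho_p^2}\Phi(y_m)-\ddot x_{d,m}.$$

Since $\Phi'\ge4$ and $|\Phi|\le\Phi'$,

$$\frac{d}{dt}|d_m|\le-H_m\Big(|d_m|-|J_Oe_v|-2|\dot\rho_p|-\frac{\rho_p^2|\ddot x_d|}{4g_p}\Big),$$

and $H_m$ is bounded below by a positive constant. Also $|v-v_d|\le C(|d|+\rho_p+\rho_v)$. For fixed gains, decay rates and reference, it follows that

$$\limsup_{t\to\infty}|v-v_d|\le C(\rho_{p,\infty}+\rho_{v,\infty}),\tag{19}$$

$$\sup_{t\ge0}|v-v_d|\le C(\rho_p(0)+\rho_v(0))\qquad\text{if }d(0)=0 .\tag{20}$$

These constants do not depend on the self-motions.

**Part C: boundedness.** In case (i), $\dot q_i=J_i^{-1}v$. In case (iii), the right side of (18) is negative for large $s$. In case (ii) with bounded $\kappa_i$, the force (17) is $k$-damped with $k=\kappa_i(0)/\max_{K_i}\|M_i\|$. Then (19) and Theorem 1 apply. ∎

**Remark 3 (Decentralization).** The choice $\kappa_i(|\dot q_i|)=\kappa_{i0}|\dot q_i|$, with any $\kappa_{i0}>0$, uses only the agent's own joint velocities. It needs no model, communication or force measurement. Nonlinear damping is a standard device [21]. Corollary 1 below shows that here it cannot be replaced by any bounded gain.

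## V. Example and Discussion

### A. An Omnidirectional Mobile Manipulator

Consider a base with planar position $(p_1,p_2)$ and heading $\psi$. It carries four pitch joints with parallel horizontal axes, followed by a roll joint with angle $\phi$, so that $n=8$. Let $\theta_1,\dots,\theta_4$ be the absolute pitch angles, and let $l_1,l_2,l_3$ be the distances between consecutive pitch axes. The hand frame, placed at the fourth pitch joint, has orientation $R_z(\psi)R_y(\theta_4)R_x(\phi)$ and position

$$(p_1,p_2,0)^\top+R_z(\psi)\Big(\sum_{j=1}^3l_j\sin\theta_j,\ 0,\ H\Big)^{\!\top},\qquad H=\sum_{j=1}^3l_j\cos\theta_j .$$

**Proposition 5.** *If $l_1,l_2,l_3$ satisfy the strict triangle inequalities and one of them is strictly the largest, this agent has a pinch along a vertical arc of poses.*

*Proof.* For $|\theta_4|<\pi/2$, use the horizontal hand position, $\psi$, $\theta_4$, $\phi$ and $(\theta_1,\theta_2,\theta_3)$ as coordinates. The first five are pose coordinates. Hence $h$ is transverse to any vertical arc, and the self-motion manifolds are level sets of $H$ on the three-torus.

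By relabeling, let $l_3$ be the largest length. The critical values of $H$ are $\pm l_1\pm l_2\pm l_3$. The smallest positive one is $H_c=l_1+l_2-l_3$, attained only at $(0,0,\pi)$. There, $z=H_c-H$ has Hessian $\operatorname{diag}(l_1,l_2,-l_3)$, so the Morse lemma gives the required local form.

For $0\le H<H_c$, the level set is the double of the region

$$|H-l_1\cos\theta_1-l_2\cos\theta_2|\le l_3 .$$

This region is a torus with two discs removed, so the level set is connected and has genus three. The circle that shrinks as $z\to0$ is the gluing circle $\theta_3=\pi$. It is nonseparating, and hence not contractible. ∎

For equal lengths, these level sets are the surfaces that arise in the study of the triple linkage by Hunt and MacKay [22].

**Corollary 1.** *Consider $N\ge1$ agents as in Proposition 5, with the same link lengths and hand heights and with arbitrary mass distributions, under (16), (17). If some $\kappa_i$ is bounded, there is a periodic lifting reference with the following property. For all sufficiently narrow funnels, some solution satisfies Assumption 1 and stays inside both funnels, while $|\dot q_i|$ grows exponentially and $u$ is unbounded.*

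*Thus, under Assumption 1, the protocol guarantees boundedness for this team, for all references, funnels and initial states, if and only if every $\kappa_i$ is unbounded.*

*Proof.* Apply Theorem 3 to agent $i$, with $\Omega$ so large that (17) satisfies (c). Choose the object frame so that the constant reference orientation lies in the Euler chart.

Near the reference, the self-motion surfaces of all agents are compact and regular. A narrow pose funnel therefore enforces Assumption 1. Theorem 4 and the local Lipschitz property give (a). Since $x(0)=x_d(0)$ and $\dot x_d(0)=0$, we have $d(0)=0$, so (20) gives (b). Theorem 3 now provides the growing solution.

The total kinetic energy $E$ satisfies $\dot E\le|u||v|+C(1+\sqrt E)$. If $u$ were bounded, then $E=O(t^2)$, a contradiction. The last statement follows with Theorem 4(iii). ∎

### B. Discussion

The case $\kappa_i=0$ is the PPC protocol of [2] with zero null-space torque. Its guarantee on the pose error remains valid for redundant agents, by Theorem 4. Its assertion that all signals are bounded does not.

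Theorem 3 establishes the existence of unbounded solutions that start from fast self-motions. It does not assert that they have positive measure or that they can start from rest. The reference has small amplitude and lies near the pinch, at a fixed positive distance from it.

Likewise, $k^*$ is sharp over the class (8), and one particular friction law may need less damping. Joint limits, self-collisions and torque saturation are outside the model.

## VI. Conclusion and Future Work

Away from singularities and under accurate tracking, any positive damping bounds the self-motion of a seven-joint agent. With more joints and compact self-motion manifolds, the worst-case threshold for a periodic reference is (9). For eight-joint agents with a pinch, every linear damping is defeated by some periodic reference, whatever the masses. A superlinear local damping removes the instability without affecting decentralization. It remains open how large the set of unbounded solutions is, and how joint-limit barriers change these conclusions.

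## Appendix A: Proof of Lemma 2

**Step 1: the waist.** Give $V$ the metric induced by $M$. Along the arc, $\bar J\hat v=\operatorname{grad}z/\|\operatorname{grad}z\|^2$, and hence

$$B:=-z\,b\cdot\hat v=\frac{z\operatorname{Hess}z(\xi,\xi)}{\|\operatorname{grad}z\|^2}.$$

By (4), the mean of $B$ on a hyperbolic closed geodesic is $z(\log L)'(z)$.

In this step, divide all lengths by $\sqrt z$. In the coordinates $w/\sqrt z$, the surfaces $\mathcal S_z$ converge smoothly on compact sets, as $z\to0$, to a one-sheeted hyperboloid in a Euclidean space. That surface has negative curvature, so its waist ellipse is a hyperbolic closed geodesic with positive multipliers. The waist continues to a simple noncontractible closed geodesic $\gamma_1$ of $\mathcal S_z$.

For the homothetic hyperboloids of the limit model, the unscaled length of the waist is proportional to $\sqrt z$. Therefore the mean $\bar B$ of $B$ on $\gamma_1$ tends to $1/2$.

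We claim that, for small $z$, every closed geodesic geometrically distinct from $\gamma_1$ is longer than $\gamma_1$ and has a smaller mean of $B$.

Let $\mathcal N_D\subset\mathcal S_z$ be the set of points within distance $D$ of $\gamma_1$. The unscaled gradient of $z$ is bounded below by a multiple of the unscaled distance to the critical point. Outside $\mathcal N_D$, and for small $z$, we thus have $|B|\le C/D^2$, and geodesics of $\mathcal S_z$ have curvature at most $C/D$ as curves in $V$. A closed curve of bounded length in the almost flat rescaled $V$ cannot have arbitrarily small curvature. So we can fix $D$ such that $B\le1/4$ outside $\mathcal N_D$, and such that every closed geodesic avoiding $\mathcal N_D$ is longer than $\gamma_1$.

For any fixed $D'>D$ and small $z$, the set $\mathcal N_{D'}$ is a negatively curved annulus, in which the distance to $\gamma_1$ is convex along geodesics. Hence every closed geodesic contained in $\mathcal N_D$ runs along $\gamma_1$. Also, a geodesic that leaves $\mathcal N_D$ travels at least $D'-D$ before returning.

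On $\mathcal N_D$, the curvature lies between two negative constants. By the standard comparison estimate, a geodesic arc of length $\ell$ in $\mathcal N_D$ is, at parameter $\sigma$, within $Ce^{-c\min(\sigma,\ell-\sigma)}$ of a unit-speed parametrization of $\gamma_1$, in position and direction. Since $B$ is even in $\xi$ and uniformly Lipschitz there,

$$\int(B-\bar B)\,d\sigma\le C_1$$

on every such arc, with $C_1$ independent of $\ell$, $z$ and $D'$.

Choose $D'-D$ larger than both $8C_1$ and the length of $\gamma_1$. Then choose $z$ so small that also $\bar B\ge3/8$. Each visit to $\mathcal N_D$ contributes at most $C_1$ to $\oint(B-\bar B)\,d\sigma$, and the excursion that follows contributes less than $-C_1$. A closed geodesic that avoids $\mathcal N_D$ has mean at most $1/4$. This proves the claim. In particular, $\gamma_1$ is the unique shortest loop in its free homotopy class.

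**Step 2: a homoclinic orbit with contact of odd order.** Fix such a value $z=z_1$, and pass to the universal cover of the analytic surface $\mathcal S_{z_1}$. Take lifts $\gamma^-,\gamma^+$ of $\gamma_1$ with no common endpoint at infinity. Let $g_-,g_+$ be the deck transformations that translate them by one period $L$. Proposition 3 gives a minimizing unit-speed geodesic $\gamma$ from $\gamma^-$ to $\gamma^+$.

The vector $\gamma'(0)$ lies on a strong unstable leaf of $\gamma^-$ and on a strong stable leaf of $\gamma^+$. These leaves have analytic linearizing parametrizations $P^u,P^s$, which are injective immersions of $\mathbb R$ satisfying

$$e^{LX}P^u(\tau)=g_-P^u(\mu\tau),\qquad e^{LX}P^s(\tau)=g_+P^s(\tau/\mu),\qquad\mu>1.\tag{21}$$

We orient them so that $\gamma'(0)$ has a positive parameter on both.

*The leaves share no arc through $\gamma'(0)$.* Otherwise, take a maximal open interval in $(0,\infty)$ on which $P^u(\tau)=P^s(\vartheta(\tau))$, with $\vartheta$ positive, continuous and strictly monotone. All corresponding geodesics run from $\gamma^-(-\infty)$ to $\gamma^+(+\infty)$. Since $g_-$ does not fix $\gamma^+(+\infty)$, equation (21) shows that the interval cannot contain both $\tau$ and $\mu\tau$. The same holds for its image under $\vartheta$, since $g_+$ does not fix $\gamma^-(-\infty)$.

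Both intervals are thus relatively compact in $(0,\infty)$. At an endpoint, the two analytic curves meet and agree on one side. They then agree on both sides, which contradicts maximality.

*Both leaves project to regular curves at $\gamma(0)$.* The tangent to $P^u$ defines a nonzero normal Jacobi field $j$ along $\gamma$ that decays exponentially as $\sigma\to-\infty$. Suppose that $j(0)=0$, and extend $j$ by zero for $\sigma>0$. The extension has zero index form and a corner at $0$. Some compactly supported field then has negative index form, which contradicts the minimality of $\gamma$. The argument for $P^s$ is symmetric.

Near $\gamma(0)$, the leaves are therefore the unit normal fields of two regular analytic curves $\mathcal H^u,\mathcal H^s$. Let $S$ be the signed distance from $\mathcal H^s$, increasing along $\gamma$. Locally, the stable manifold of $\gamma^+$ is the graph of $\operatorname{grad}S$.

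For $p\in\mathcal H^u$ near $\gamma(0)$, form a broken geodesic that arrives at $p$ normally to $\mathcal H^u$ and leaves along $\operatorname{grad}S$. Give each part the length $\ell$. As $\ell\to\infty$, its ends approach $\gamma(-\ell)$ and $\gamma(\ell+S(p))$. Minimality gives

$$2\ell\ge2\ell+S(p)-o(1),$$

so $S\le0$ on $\mathcal H^u$.

The restriction of $S$ to $\mathcal H^u$ is analytic and vanishes at $\gamma(0)$. It is not identically zero, since the leaves share no arc. Its derivative therefore has a zero of finite odd order $m$.

Use the unit vectors based on $\mathcal H^u$ as a Poincaré section, with position and tangential component as coordinates. The unstable manifold is the zero section, and the stable manifold is the graph of this derivative. Projecting to $\mathcal S_{z_1}$, we obtain a homoclinic orbit of $\gamma_1$ along which the invariant manifolds intersect with odd multiplicity $m$.

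**Step 3: transversality.** If $m=1$, this orbit is transverse. For $m>1$ we use a classical argument (compare [23]).

Put the return map of $\gamma_1$ in the form of Proposition 4. After changing signs, the homoclinic orbit passes through $(y_1^0,0)$ and $(0,y_2^0)$ with $y_1^0,y_2^0>0$. Since $m$ is odd, the unstable manifold enters the region $I>0$ from $(0,y_2^0)$ as a curve $y_2=F_2(I)$. Likewise, the stable manifold enters it from $(y_1^0,0)$ as a curve $y_1=F_1(I)$. Here $F_i(0)=y_i^0$ and $F_i'(I)=O(I^{1/m-1})$.

The $j$th iterate of the first curve meets the second where

$$\log I+j\log\mu(I)-\log F_1(I)-\log F_2(I)=0 .$$

For large $j$, this equation has a root of order $\mu(0)^{-j}$. The derivative of the left side at that root is $I^{-1}(1+o(1))\ne0$. Hence $\gamma_1$ has a transverse homoclinic orbit.

The Birkhoff–Smale theorem now gives a hyperbolic closed geodesic $\gamma_0$, geometrically distinct from $\gamma_1$ and joined to it transversally in both directions. By Step 1, $z_1\beta_0<\bar B=z_1\beta_1$. ∎

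## References

[1] J. W. Burdick, "On the inverse kinematics of redundant manipulators: characterization of the self-motion manifolds," *IEEE ICRA*, 1989.

[2] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088.

[3] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[4] O. Khatib, "A unified approach for motion and force control of robot manipulators: The operational space formulation," *IEEE J. Robotics and Automation*, vol. 3, 1987.

[5] S. Arimoto, M. Sekimoto, H. Hashiguchi, and R. Ozawa, "Natural resolution of ill-posedness of inverse kinematics for redundant robots: A challenge to Bernstein's degrees-of-freedom problem," *Advanced Robotics*, vol. 19, 2005.

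[6] J. M. Hollerbach and K. C. Suh, "Redundancy resolution of manipulators through torque optimization," *IEEE J. Robotics and Automation*, vol. 3, 1987.

[7] K. A. O'Neil, "Divergence of linear acceleration-based redundancy resolution schemes," *IEEE Trans. Robotics and Automation*, vol. 18, 2002.

[8] J. Nakanishi, R. Cory, M. Mistry, J. Peters, and S. Schaal, "Operational space control: A theoretical and empirical comparison," *Int. J. Robotics Research*, vol. 27, 2008.

[9] P. Hsu, J. Hauser, and S. Sastry, "Dynamic control of redundant manipulators," *J. Robotic Systems*, vol. 6, 1989.

[10] A. Dietrich and C. Ott, "Hierarchical impedance-based tracking control of kinematically redundant robots," *IEEE Trans. Robotics*, vol. 36, 2020.

[11] S. Bolotin and D. Treschev, "Unbounded growth of energy in nonautonomous Hamiltonian systems," *Nonlinearity*, vol. 12, 1999.

[12] V. Gelfreich and D. Turaev, "Unbounded energy growth in Hamiltonian systems with a slowly varying parameter," *Comm. Math. Phys.*, vol. 283, 2008.

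[13] A. Clarke, "Geodesics with unbounded speed on fluctuating surfaces," arXiv:2304.13566.

[14] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.

[15] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[16] H. M. Morse, "A fundamental class of geodesics on any closed surface of genus greater than one," *Trans. Amer. Math. Soc.*, vol. 26, 1924.

[17] J. Moser, "The analytic invariants of an area-preserving mapping near a hyperbolic fixed point," *Comm. Pure Appl. Math.*, vol. 9, 1956.

[18] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[19] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[20] E. M. McMillan, "The synchrotron: A proposed high energy particle accelerator," *Physical Review*, vol. 68, 1945.

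[21] M. Krstić, I. Kanellakopoulos, and P. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[22] T. J. Hunt and R. S. MacKay, "Anosov parameter values for the triple linkage and a physical system with a uniformly chaotic attractor," *Nonlinearity*, vol. 16, 2003.

[23] R. C. Churchill and D. L. Rod, "Pathology in dynamical systems III: Analytic Hamiltonians," *J. Differential Equations*, vol. 37, 1980.
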